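# Denoising regularization with finite-state hidden Markov priors: first-order transitions occur for volumes but not for images

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic denoising regularization (SNORE) applies a Gaussian denoiser to re-noised images. In practice it uses a convolutional network and a short list of noise levels. We ask whether such a bounded description of the ideal denoiser can stay accurate as the grid grows, and we show that the answer depends on the dimension of the grid.

In dimension two, we consider priors on $[0,1]$-valued images that satisfy an area law, as all finite-state hidden Markov random fields do. On average near clean images, and on any compact range of positive noise levels, the SNORE gradient is continuous and can be approximated from patches, with bounds independent of the image size. In particular, the minimum mean square error (MMSE) of a stationary finite-state hidden Markov field on $\mathbb Z^2$ is continuous in the noise level.

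Our main result is that this fails in dimension three. For any $\sigma_c,\varepsilon>0$, we construct a stationary binary hidden Markov field on $\mathbb Z^3$ whose MMSE is at most $\varepsilon$ below the noise level $\sigma_c$, and at least that of independent fair bits minus $\varepsilon$ from $\sigma_c$ on. The field has finitely many hidden states and nearest-neighbour hard constraints. For small $\varepsilon$, no bounded receptive field is near-optimal at all noise levels close to $\sigma_c$.

## 1. Introduction

A standard way to restore an image from a degraded observation is to minimize a data-fidelity term plus a regularizer. Plug-and-Play (PnP) methods obtain the regularizer from a Gaussian denoiser (Venkatakrishnan et al., 2013; Romano et al., 2017). Renaud et al. (2024) argued that the denoiser should only receive inputs carrying the noise it was trained to remove. Their algorithm, SNORE, adds this noise before each call. Its annealed version lowers the noise level in stages.

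Their experiments use sixteen noise levels and a convolutional network. This practice suggests two properties of the ideal denoiser. Nearby noise levels should give nearby gradients, and a bounded neighbourhood of each pixel should suffice at every level.

On a fixed grid both properties are trivial, because the ideal denoiser is smooth. The question is whether they hold uniformly in the size of the grid. They fail for arbitrary priors, such as the uniform law on a long random code. Imaging priors, however, are built from local interactions. *Can a local prior have a denoiser that changes abruptly with the noise level, even on inputs drawn exactly from its training distribution?*

We answer this question for stationary finite-state hidden Markov random fields. The denoising error can jump if and only if the grid has dimension at least three.

**Contributions.** **(a)** For planar priors with an area law, we give a size-independent modulus of continuity and a patch approximation for the SNORE gradient near clean images (Theorem 3.2). This rules out jumps in dimension two (Corollary 3.3). **(b)** We construct a stationary nearest-neighbour hidden Markov field on $\mathbb Z^3$, with hard constraints, whose denoising error jumps at a prescribed noise level (Theorem 3.4). **(c)** We deduce that both properties above fail for this prior (Corollary 3.5).

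## 2. Stochastic denoising regularization on large grids

### 2.1 Background

**SNORE regularization.** Let $\Lambda=\{0,\dots,n-1\}^d$ and $N=n^d$, so that $d=2$ for images and $d=3$ for volumes. The clean signal $X$ has law $p$ on $[0,1]^\Lambda$. Its noisy version $Y=X+\sigma Z$ has density $p_\sigma$, where $Z$ is an independent standard Gaussian vector. The MMSE denoiser is $D_\sigma(y)=\mathbb E[X\mid Y=y]$.

The SNORE regularizer is $\mathcal R_\sigma(x)=-\mathbb E_Z\log p_\sigma(x+\sigma Z)$. Tweedie's formula gives

$$\sigma^2\nabla\mathcal R_\sigma(x)=x-\bar D_\sigma(x),\qquad \bar D_\sigma(x):=\mathbb E_Z D_\sigma(x+\sigma Z).$$

We state results about this gradient in terms of $\bar D_\sigma$.

**Patch denoisers.** For $T$ dividing $n$, cut $\Lambda$ into tiles of side $T$. Let $p^T$ be the product of the marginals of $p$ on the tiles. Its MMSE denoiser $D^T_\sigma$ treats each tile separately, and we define $\bar D^T_\sigma$ as above. The choice $T=n$ gives back $D_\sigma$.

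Each coordinate of $D^T_\sigma(Y)$ is a conditional expectation of the corresponding coordinate of $X$. Hence

$$\operatorname{mse}^T_n(\sigma):=\frac1N\mathbb E\|X-D^T_\sigma(Y)\|^2=\frac1N\mathbb E\langle X,X-\bar D^T_\sigma(X)\rangle .$$

Writing $\operatorname{mse}_n=\operatorname{mse}_n^n$, we obtain

$$|\operatorname{mse}^T_n(\sigma')-\operatorname{mse}_n(\sigma)|\le\frac1N\mathbb E\|\bar D^T_{\sigma'}(X)-\bar D_\sigma(X)\|_1. \tag{1}$$

A jump of the denoising error therefore forces a jump of the SNORE gradient at clean signals.

### 2.2 Hidden Markov priors and first-order transitions

A field $S=(S_v)_{v\in\mathbb Z^d}$ with values in a finite alphabet is a *Markov random field* if, for every finite set $A$, the law of $S_A$ given $S_{A^c}$ depends only on the nearest neighbours of $A$. Hard constraints, meaning patterns of probability zero, are allowed. A *hidden Markov field* is a field $X_v=f(S_v)\in[0,1]$ obtained from such an $S$. Hidden labels are a classical part of image models (Geman and Geman, 1984).

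Write $\operatorname{mmse}(U\mid V)=\mathbb E\|U-\mathbb E[U\mid V]\|^2$ and $W_L=\{-L,\dots,L\}^d$. For a stationary field $X$, set

$$\mathsf m(\sigma)=\operatorname{mmse}(X_0\mid Y),\qquad \mathsf m_L(\sigma)=\operatorname{mmse}(X_0\mid Y_{W_L}),\qquad \mathsf m_L^{\rm or}(\sigma)=\operatorname{mmse}(X_0\mid Y_{W_L},X_{W_L^c}).$$

Thus $\mathsf m_L$ is the best error with receptive field $W_L$. The quantity $\mathsf m^{\rm or}_L$ is the error of an oracle that also knows the clean signal outside $W_L$. We have $\mathsf m^{\rm or}_L\le \mathsf m\le \mathsf m_L$. For the marginals of $X$ on $\Lambda$, $\operatorname{mse}_n$ converges to $\mathsf m$ (Lemma A.1).

**Definition.** The field has a *first-order transition* at $\sigma_c>0$ if $\mathsf m$ is discontinuous at $\sigma_c$.

### 2.3 Related Works

**Stochastic PnP and local denoisers.** Convergence of re-noised PnP iterations is studied by Renaud et al. (2024) and, with decreasing noise levels, by Hurault (2026). These results concern a fixed grid. Levin et al. (2012) studied how the optimal denoising error depends on the patch size. Hu et al. (2025) and Liu et al. (2026) relate local denoising in diffusion models to the decay of conditional mutual information and to phase transitions.

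**Random fields in statistical physics.** Imry and Ma (1975) predicted, and Aizenman and Wehr (1990) proved, that a random external field rounds first-order transitions in the plane. Dario et al. (2024) bounded the influence of boundary conditions by a negative power of $\log\log L$ when the interactions are bounded. The proof of Theorem 3.2 adapts their multiscale argument. Our addition is a likelihood-ratio step, which uses that the input is a noisy sample of the prior and allows hard constraints.

In dimension three, the random-field Ising model has long-range order at low temperature and weak disorder (Bricmont and Kupiainen, 1988; Ding and Zhuang, 2024). This does not answer our question. Its external field is pure noise, which corresponds to feeding the denoiser a re-noised grey volume rather than a noisy sample of the prior.

**Transitions in Bayesian estimation.** Jumps of the MMSE are known for random codes and mean-field priors (Merhav et al., 2010), whose interactions are not spatially local. Rebeschini and van Handel (2015) showed that conditioning a random field on noisy observations can create long-range dependence, through a symmetry of the observations. To our knowledge, no jump of the MMSE was known for a stationary finite-state prior with finite-range interactions on $\mathbb Z^d$.

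**Ideas used in the construction.** We use random binning (Slepian and Wolf, 1973), leftover hashing (Impagliazzo et al., 1989) and a recursion in the spirit of polar codes (Arıkan, 2009). Wiring networks in three dimensions goes back to Kolmogorov and Barzdin (1967). Hierarchies of computations enforced by local rules are familiar from tilings (Robinson, 1971).

## 3. Phase Transition Analysis

We treat images in Section 3.1 and volumes in Section 3.2. The proofs are in Appendices A–C, and the assumptions are discussed in Appendix D.

### 3.1 Images

**Assumption 3.1 (Area law).** We have $d=2$, and there is $J\ge0$ with the following property. For every square $Q\subset\Lambda$ of side $\ell$, there is a probability measure $\nu_Q$ such that, almost surely,

$$\mathbb P(X_Q\in\cdot\mid X_{\Lambda\setminus Q})\le e^{J\ell}\,\nu_Q(\cdot).$$

This holds with $J=4\log q$ for a hidden Markov field with $q$ states. It also holds for Gibbs priors with bounded patch potentials, such as total variation on $[0,1]^\Lambda$. Stationarity is not required.

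**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let $0<\sigma_{\min}\le\sigma_{\max}<\infty$. There is a constant $C=C(J,\sigma_{\min},\sigma_{\max})$ with the following property.*

*Let $L\ge4$ be a power of two such that $L$ divides $T$ and $T$ divides $n$. Let $\sigma,\sigma'\in[\sigma_{\min},\sigma_{\max}]$, and let $X'$ be any random vector jointly distributed with $X$. If*

$$|\sigma-\sigma'|\le\frac1L\qquad\text{and}\qquad\frac1N\mathbb E\|X'-X\|_1\le\frac1L,$$

*then*

$$\frac1N\mathbb E\|\bar D^T_{\sigma'}(X')-\bar D_\sigma(X)\|_1\le \frac{C}{(\log\log L)^{1/4}}.$$

Theorem 3.2 lets one move the image, change the noise level and pass to a patch denoiser, all at once. For instance, $X'$ may be a SNORE iterate that is close to the ground truth. The rate is slow, but it does not depend on $n$.

**Corollary 3.3.** *For every stationary hidden Markov field on $\mathbb Z^2$, the function $\mathsf m$ is continuous on $(0,\infty)$. As $L\to\infty$, $\mathsf m_L\to\mathsf m$ uniformly on compact subsets of $(0,\infty)$, and $\mathsf m_L^{\rm or}(\sigma)\to\mathsf m(\sigma)$ for every $\sigma>0$.*

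In the plane, distant pixels become irrelevant for denoising even when they are revealed without noise.

### 3.2 Volumes

Let $\mathsf m_{\rm iid}(\sigma)>0$ be the MMSE of a fair bit in $\{0,1\}$ at noise level $\sigma$.

**Theorem 3.4.** *For every $\sigma_c>0$ and $\varepsilon>0$, there is a stationary hidden Markov field on $\mathbb Z^3$, with values in $\{0,1\}$, such that*

$$\mathsf m(\sigma)\le\varepsilon\quad\text{for all }\sigma<\sigma_c,\qquad\qquad \mathsf m(\sigma)\ge\mathsf m_{\rm iid}(\sigma)-\varepsilon\quad\text{for all }\sigma\ge\sigma_c.$$

*The hidden field obeys translation-invariant nearest-neighbour hard constraints. Its finite alphabet depends on $\sigma_c$ and $\varepsilon$.*

Since $\mathsf m_{\rm iid}(\sigma)\to1/4$ as $\sigma\to\infty$, the jump can be arbitrarily close to the largest possible variance of a voxel.

**Corollary 3.5.** *Take this field with $\Gamma:=\mathsf m_{\rm iid}(\sigma_c)-2\varepsilon>0$, and let $p$ be its marginal on $\Lambda$.*

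**(a)** *The SNORE gradient jumps. For every $\sigma<\sigma_c$,*
$$\liminf_{n\to\infty}\frac1N\mathbb E\|\bar D_\sigma(X)-\bar D_{\sigma_c}(X)\|_1\ge\Gamma.$$

**(b)** *No bounded receptive field suffices at all noise levels. For every $L$ and $T$, with $n$ running over multiples of $T$,*
$$\liminf_{\sigma\uparrow\sigma_c}\big(\mathsf m_L(\sigma)-\mathsf m(\sigma)\big)\ge\Gamma,\qquad \liminf_{\sigma\uparrow\sigma_c}\,\liminf_{n\to\infty}\frac1N\mathbb E\|\bar D^T_\sigma(X)-\bar D_\sigma(X)\|_1\ge\Gamma.$$

**(c)** *Distant voxels remain relevant. For every $L$, $\ \mathsf m(\sigma_c)-\mathsf m_L^{\rm or}(\sigma_c)\ge\Gamma$.*

Stacking independent copies of a field raises $d$ by one and leaves $\mathsf m$ unchanged. Corollary 3.3 and Theorem 3.4 therefore show that stationary hidden Markov fields with a first-order transition exist exactly when $d\ge3$.

**Interpretation.** The following heuristic guides both proofs. In a block of side $\ell$, the information supplied by the noisy observation fluctuates by about $\ell^{d/2}$ bits. Local interactions carry about $\ell^{d-1}$ bits across the boundary of the block. A sharp transition requires lucky blocks to pass their surplus to unlucky ones at every scale. In dimension three there is room to do so. In dimension two, the fluctuation exceeds the available capacity with a fixed probability at each scale.

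## 4. Conclusion

For stationary finite-state hidden Markov priors, first-order transitions of Gaussian denoising are impossible for images and possible for volumes. Supplying the denoiser with the correct noise level gives continuity and locality near clean images, uniformly in their size. For volumes it does not.

Two limitations remain. We have not optimized the planar rate. The three-dimensional prior is a designed example with a very large hidden alphabet, and we do not prove that a prior with strictly positive interactions, or without hidden labels, can behave in the same way.

# Supplementary Material

## A. Two preliminary lemmas

**Lemma A.1.** *For a stationary $[0,1]$-valued field, $\mathsf m_L$ and $\mathsf m_L^{\rm or}$ are continuous on $(0,\infty)$. Moreover, $\mathsf m_L\downarrow\mathsf m$ pointwise, and*

$$\mathsf m\le\operatorname{mse}_n\le\mathsf m_L+2dL/n,\qquad \mathsf m_T\le\operatorname{mse}_n^T .$$

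*In particular, $\operatorname{mse}_n\to\mathsf m$ pointwise.*

*Proof.* The law of the noise on $W_L$ is continuous in $\sigma$ for the total variation distance, and the loss lies in $[0,1]$. This gives continuity. The limit $\mathsf m_L\downarrow\mathsf m$ is martingale convergence.

The inequalities compare the observations available at each site. We have $v+W_L\subset\Lambda$ for all but a fraction $2dL/n$ of the sites, and the tile of $v$ is contained in $v+W_T$. ∎

**Lemma A.2.** *Let $X$ be a bounded random vector and $\Theta$ a random variable, with $(X,\Theta)$ independent of $Z$. For $\sigma<\sigma'$,*

$$\operatorname{mmse}(X\mid X+\sigma Z)\le\operatorname{mmse}(X\mid X+\sigma'Z,\Theta)+\frac{2I(X;\Theta)}{\sigma^{-2}-\sigma'^{-2}},$$

*where $I$ denotes mutual information in nats.*

*Proof.* Let $Y_t=X+Z/\sqrt t$. The identity of Guo et al. (2005) states that $\frac{d}{dt}I(X;Y_t)=\frac12\operatorname{mmse}(X\mid Y_t)$. It also holds conditionally on $\Theta$. Hence $I(\Theta;Y_t)=I(X;Y_t)-I(X;Y_t\mid\Theta)$ has derivative

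$$\tfrac12\big(\operatorname{mmse}(X\mid Y_t)-\operatorname{mmse}(X\mid Y_t,\Theta)\big).$$

Both errors are nonincreasing in $t$, and $0\le I(\Theta;Y_t)\le I(X;\Theta)$. Integrating over $[\sigma'^{-2},\sigma^{-2}]$ gives the claim. ∎

## B. Proofs of Section 3.1

### B.1 Proof of Theorem 3.2

Constants depend only on $J,\sigma_{\min},\sigma_{\max}$. The left side of the claimed inequality is at most $1$, so we may assume that $L$ is large. Take $Z$ independent of $(X,X')$, and set

$$g=D_\sigma(X+\sigma Z),\qquad g'=D^T_{\sigma'}(X'+\sigma'Z).$$

Let $w\in\{-1,1\}^\Lambda$ be a sign vector of $\bar D^T_{\sigma'}(X')-\bar D_\sigma(X)$. It is a function of $(X,X')$, and we must bound $N^{-1}\mathbb E\langle w,g'-g\rangle$.

**Step 1: convex potentials.** Put $\gamma=\sigma^{-2}$ and $\gamma'=\sigma'^{-2}$. For a probability measure $\pi$ on $[0,1]^A$, where $A\subset\Lambda$, define

$$G^\pi(h)=\log\int\exp\big(\langle h,x\rangle-\gamma\|x\|^2/2\big)\,\pi(dx).$$

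This function is convex, and its gradient lies in $[0,1]^A$. At $h=\gamma y$, its gradient is the MMSE denoiser of $\pi$. Moreover, $y\mapsto e^{G^\pi(\gamma y)}$ is the density of a noisy sample of $\pi$ with respect to pure noise.

Let $H=\gamma(X+\sigma Z)$ and $H'=\gamma'(X'+\sigma'Z)$. Replacing $\gamma$ by $\gamma'$ changes $G^\pi$ by at most $N|\gamma-\gamma'|/2$, and $G^\pi$ is $1$-Lipschitz for $\|\cdot\|_1$. Convexity therefore gives, for all $u$,

$$\langle g,u\rangle\le G^p(H+u)-G^p(H),\qquad \langle g',u\rangle\le G^{p^T}(H+u)-G^{p^T}(H)+\eta, \tag{2}$$

where $\eta=2\|H-H'\|_1+N|\gamma-\gamma'|$. The hypotheses imply $\mathbb E\eta\le CN/L$.

**Step 2: decoupling squares.** Define $\delta$ by $\sigma_{\max}^2\delta^{-4}=\frac12\log\log L$. We have $\delta\le1$ because $L$ is large. Let $\kappa$ be the smallest power of two with $\kappa^2\ge4/\delta$.

Consider those sides $L,L/\kappa,L/\kappa^2,\dots$ that are at least $\sqrt L$. Their number $s$ is at least $\log L/(2\log\kappa)$. The regular tilings of $\Lambda$ with these sides are nested, and together they contain at most $2N/L$ squares.

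A *family* $\mathcal A$ is a possibly empty set of these squares with a common side $\ell$. For $\pi\in\{p,p^T\}$, let $\pi_{\mathcal A}$ be the product of the measures $\nu_Q$, $Q\in\mathcal A$, and of the marginal of $\pi$ on the remaining pixels.

The bound in Assumption 3.1 survives averaging, so it holds given any subset of the pixels outside $Q$. It also holds for $p^T$, because each of our squares lies in one tile. Applying it to the squares of $\mathcal A$ in turn gives $\pi\le e^{J\ell|\mathcal A|}\pi_{\mathcal A}$. Therefore

$$G^\pi\le G^{\pi_{\mathcal A}}+J\ell|\mathcal A|\quad\text{everywhere}. \tag{3}$$

We need a reverse bound only at the point $H$. Set

$$\Delta^\pi=\max_{\mathcal A}G^{\pi_{\mathcal A}}(H)-G^\pi(H)\ge0 .$$

Each variable $\exp(G^{\pi_{\mathcal A}}(H)-G^p(H))$ is a likelihood ratio with mean one. There are at most $2^{2N/L}$ families, so Jensen's inequality gives

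$$\mathbb E\max_{\mathcal A}\big(G^{\pi_{\mathcal A}}(H)-G^p(H)\big)\le2N/L .$$

By data processing and Assumption 3.1 applied to the tiles,

$$\mathbb E\big[G^p(H)-G^{p^T}(H)\big]\le \mathrm{KL}(p\,\|\,p^T)\le\mathrm{KL}\Big(p\,\Big\|\bigotimes_{\text{tiles }Q}\nu_Q\Big)\le JN/T.$$

Hence $\mathbb E\Delta^\pi\le(2+J)N/L$ for both choices of $\pi$.

**Step 3: good squares.** For a square $Q$ of side $\ell$, put $t=1/(\delta\ell)$ and $G_Q=G^{\nu_Q}$. Call $Q$ *good* if

$$G_Q(H+tw)+G_Q(H-tw)-2G_Q(H)\le\ell,$$

where all vectors are restricted to $Q$.

Let $\mathcal A$ be a family of good squares of side $\ell$. Let $u$ equal $tw$ on their union and $0$ elsewhere. By (3) and the definition of $\Delta^\pi$,

$$G^\pi(H\pm u)-G^\pi(H)\le\sum_{Q\in\mathcal A}\big(G_Q(H\pm tw)-G_Q(H)\big)+J\ell|\mathcal A|+\Delta^\pi .$$

Use (2) with $u$ for $g'$ and with $-u$ for $g$. Adding the two inequalities and dividing by $t$ gives

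$$\sum_{Q\in\mathcal A}\sum_{v\in Q}w_v(g'_v-g_v)\le(1+2J)\,\delta\ell^2|\mathcal A|+\delta\ell\,(\Delta^p+\Delta^{p^T}+\eta).$$

The good squares that are maximal for inclusion are disjoint. We apply the last bound to them one side at a time, noting that the distinct sides sum to at most $2L$. Let $\mathcal U$ be the set of pixels that lie in no good square. Each of these contributes at most $1$, so

$$\mathbb E\langle w,g'-g\rangle\le C\delta N+\mathbb E|\mathcal U|. \tag{4}$$

**Step 4: most pixels lie in a good square.** Let $Q_1\subset\dots\subset Q_s$ be the squares containing a given pixel, and put $Q_0=\emptyset$. Fix $j$, let $\ell$ be the side of $Q_j$, and set $\tilde w=w\mathbf 1_{Q_j\setminus Q_{j-1}}$.

Condition on $(X,X')$ and on the component of $Z$ orthogonal to $\tilde w$. This determines which of $Q_1,\dots,Q_{j-1}$ are good. We can write $H=H^0+a\tilde w$, where $H^0$ is now fixed and $a$ is a centred Gaussian with standard deviation at least $1/(\sigma\ell)$.

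The function $\phi(a)=G_{Q_j}(H^0+a\tilde w)$ is convex, and $\phi'$ varies by at most $\ell^2$. Thus

$$\int_{\mathbb R}\big(\phi(a+t)+\phi(a-t)-2\phi(a)\big)\,da=t^2\int_{\mathbb R}\phi''\le t^2\ell^2=\delta^{-2}.$$

The integrand is nonnegative, so it exceeds $\ell/2$ on a set of Lebesgue measure at most $2/(\delta^2\ell)$. Replacing $\tilde w$ by $w$ in the second difference changes it by at most $2t\ell^2/\kappa^2\le\ell/2$. Hence $Q_j$ is good whenever $a$ is outside that set.

Among sets of given Lebesgue measure, a centred interval has the largest Gaussian measure. With $\zeta$ a standard Gaussian variable, the conditional probability that $Q_j$ is good is therefore at least

$$\mathbb P(|\zeta|>\sigma_{\max}\delta^{-2})\ge c\,e^{-\sigma_{\max}^2\delta^{-4}}=c\,(\log L)^{-1/2}.$$

Iterating over $j$ gives $\mathbb E|\mathcal U|\le N\exp\big(-c\sqrt{\log L}/(2\log\kappa)\big)$. This is at most $\delta N$ for large $L$. Together with (4), it proves the theorem. ∎

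### B.2 Proof of Corollary 3.3

The marginals of the field satisfy Assumption 3.1 with $J=4\log q$ (Appendix D). Combine Theorem 3.2, for $X'=X$, with (1), and let $n\to\infty$ along powers of two. By Lemma A.1, the choice $T=n$ gives continuity of $\mathsf m$. The choice $T=L$, $\sigma'=\sigma$ gives locally uniform convergence of the decreasing sequence $\mathsf m_L$.

For the last claim, apply Lemma A.2 to $X_Q$ and $\Theta=X_{Q^c}$, where $Q$ is a square of side $L$. The Markov property gives $I(X_Q;\Theta)\le4L\log q$. Since $Q\subset v+W_L$ for all $v\in Q$, we get, for $\sigma<\sigma'$,

$$\mathsf m(\sigma)\le\mathsf m_L^{\rm or}(\sigma')+\frac{8\log q}{L(\sigma^{-2}-\sigma'^{-2})}.$$

Let $L\to\infty$ and then $\sigma\uparrow\sigma'$. Continuity of $\mathsf m$ and the bound $\mathsf m^{\rm or}_L\le\mathsf m$ finish the proof. ∎

## C. Proofs of Section 3.2

We first build binary linear codes that are hard to denoise at level $\sigma_c$, but become easy once a few extra bits are revealed (C.1). We then place their parity checks in three-dimensional space (C.2), enforce them by translation-invariant rules (C.3), and take a limit (C.4).

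Set

$$\ell_k=13^k,\qquad N_k=\ell_k^3,\qquad r_k=\lceil k\sqrt{N_k}\rceil,\qquad \tau_k=\frac{9}{\sigma_c^2k^2},\qquad \varepsilon_k=2\tau_k+3\cdot2^{-r_k/4}.$$

A *$k$-block* is a cube of the regular tiling of $\mathbb Z^3$ with side $\ell_k$. Its $13^3$ *children* are the $(k-1)$-blocks it contains. The base $13$ matters only in Lemma C.3.

Fix $k_0\ge2$ such that $\sum_{k\ge k_0}\varepsilon_k\le\varepsilon$. We also take $k_0$ larger than an absolute constant required in C.2.

### C.1 A hierarchy of codes

**Symmetry.** For a block $B$, identify $\mathbb F_2^B$ with $\{0,1\}^B$. Suppose that $x+\sigma Z$ is observed, and let $Z'_v=(1-2x_v)Z_v$. The vector $Z'$ is standard Gaussian. The likelihood of the word $x\oplus c$, relative to that of $x$, is

$$\lambda(c)=\exp\sum_{v:\,c_v=1}\Big(\frac{Z'_v}{\sigma}-\frac1{2\sigma^2}\Big).$$

Let $\mathcal C\subset\mathbb F_2^B$ be a subspace. The posterior mean for the uniform prior on the coset $x\oplus\mathcal C$ has absolute error $\sum_{c\in\mathcal C}c_v\lambda(c)/\sum_{c\in\mathcal C}\lambda(c)$ at site $v$. Its mean square error per voxel is therefore the same for every $x$. We denote this error by $e(\mathcal C,\sigma)$.

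**The recursion.** For $k\ge k_0$ and a $k$-block $B$, we define linear maps on $\mathbb F_2^B$. They are the same for all $k$-blocks up to translation.

- The *message* $M_k$ is the whole word if $k=k_0$. Otherwise, it is the concatenation of the exports $U_{k-1}$ of the children.
- The *check* $V_k\in\mathbb F_2^{f_k}$ and the *export* $U_k\in\mathbb F_2^{2r_k}$ are given by $(V_k,U_k)=A_kM_k$, where $A_k$ is a binary Toeplitz matrix.
- The list $V_{<k}$ contains the checks of all $j$-blocks inside $B$, for $k_0\le j<k$.

The codes are

$$\mathcal C_k=\{V_{<k}=0,\ V_k=0\},\qquad \mathcal C_k'=\mathcal C_k\cap\{U_k=0\}.$$

It remains to choose $f_k$ and $A_k$ once the lower levels are fixed. Let $\xi$ be uniform on $\mathbb F_2^B$, and evaluate all the maps at $\xi$. Put

$$O=(\xi+\sigma_cZ,\,V_{<k}),\qquad \rho(u)=\mathbb P(M_k=u\mid O),\qquad \iota=-\log_2\rho(M_k),\qquad h=\mathbb E\iota .$$

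We set $f_k=\max(0,\lceil h\rceil-r_k)$.

**Lemma C.1.** *The matrix $A_k$ can be chosen so that:*

1. *the message $M_k$ can be recovered from $(O,V_k,U_k)$ with error probability at most $\varepsilon_k$;*
2. *on average over $v\in B$, the total variation distance between the laws of $(O,\xi_v,V_k)$ and $(O,\xi_v,V^*)$ is at most $\varepsilon_k$, where $V^*$ is uniform and independent of $(\xi,Z)$.*

*Proof.* With $\lambda$ taken at $x=\xi$ and $\sigma=\sigma_c$, we have

$$\iota=\log_2\sum_{c:\,V_{<k}(c)=0}\lambda(c)\;-\;\log_2\sum_{c:\,V_{<k}(c)=0,\ M_k(c)=0}\lambda(c).$$

This is a function of $Z'$ alone, with partial derivatives bounded by $1/(\sigma_c\log2)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\iota\le N_k/(\sigma_c\log 2)^2$. By Chebyshev's inequality,

$$\mathbb P(|\iota-h|>r_k/2)\le\tau_k. \tag{5}$$

Now draw the diagonals of $A_k$ as independent fair bits. For each $u\ne0$, the vector $A_ku$ is uniform, because the linear map from the diagonals to $A_ku$ is onto.

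*Recovery.* The list $\{u:\rho(u)\ge2^{-h-r_k/2}\}$ has at most $2^{h+r_k/2}$ elements. By (5), it contains $M_k$ with probability at least $1-\tau_k$. Output an element $u$ of the list such that $A_ku=(V_k,U_k)$. Since $f_k+2r_k\ge h+r_k$, a union bound shows that the error probability, averaged over $A_k$, is at most $\tau_k+2^{-r_k/2}$.

*Uniformity.* There is nothing to prove if $f_k=0$. Otherwise, $f_k\le h+1-r_k$. Fix $v$, a value of $O$ and a bit $\beta$, and put

$$\alpha(u)=\mathbb P(M_k=u,\ \xi_v=\beta\mid O)\,\mathbf 1\{\rho(u)\le2^{-h+r_k/2}\}.$$

Let $A$ consist of the first $f_k$ rows of $A_k$. Two distinct inputs have the same image under $A$ with probability $2^{-f_k}$. Expanding the square gives

$$\mathbb E_A\sum_{y}\Big(\sum_{u:\,Au=y}\alpha(u)-2^{-f_k}\sum_u\alpha(u)\Big)^2\le\sum_u\alpha(u)^2\le2^{-h+r_k/2}.$$

By Cauchy–Schwarz, the expected sum of the absolute values of these differences is at most $2^{1/2-r_k/4}$. Sum over $\beta$ and average over $O$. The mass removed by the indicator is at most $\tau_k$, by (5). The expected total variation distance is thus at most $\tau_k+2^{1/2-r_k/4}$.

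The two quantities in the lemma are nonnegative, and their sum has expectation at most $\varepsilon_k$. Some matrix therefore satisfies both bounds. ∎

**Lemma C.2.** *For all $k\ge k_0$,*

$$e(\mathcal C_k',\sigma_c)\le\varepsilon,\qquad\text{and}\qquad e(\mathcal C_k,\sigma)\ge\mathsf m_{\rm iid}(\sigma)-\varepsilon\quad\text{for all }\sigma\ge\sigma_c.$$

*Proof.* The first quantity is the MMSE per voxel of $\xi$ given $(O,V_k,U_k)$. Fix a voxel $v$. Recovering $M_k$ yields the export of the child containing $v$. The checks of that child are known, so we can repeat the recovery there. At level $k_0$ we obtain $\xi_v$. By a union bound, the total error probability is at most $\sum_j\varepsilon_j\le\varepsilon$.

The second quantity is the MMSE per voxel of $\xi$ given $(\xi+\sigma Z,V_{<k},V_k)$. Adding independent noise cannot increase total variation, so part 2 of Lemma C.1 holds at every $\sigma\ge\sigma_c$. Replacing $V_k$ by $V^*$ thus changes this MMSE by at most $\varepsilon_k$.

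After the replacement, the children are independent. The MMSE becomes $e(\mathcal C_{k-1},\sigma)$ if $k>k_0$, and $\mathsf m_{\rm iid}(\sigma)$ if $k=k_0$. Summing the losses over the levels proves the claim. ∎

### C.2 Placing the checks in space

In this subsection, $O(\cdot)$ hides absolute constants. The numerical inequalities hold for all $k\ge k_0$ once $k_0$ is large enough.

**Circuits.** Two polynomials of degree less than $m$ over $\mathbb F_2$ can be multiplied by a Boolean circuit of size $O(m\log m\log\log m)$ (Cantor and Kaltofen, 1991). A Toeplitz matrix-vector product consists of some of the coefficients of such a product.

For $k>k_0$, both dimensions of $A_k$ are $O(k\ell_k^{3/2})$, because $h$ is at most the length of $M_k$. Hence a circuit with $O(k^3\ell_k^{3/2})$ gates computes, from $M_k$, the export $U_k$ and the *acceptance bit* $\mathbf 1\{V_k=0\}$.

At the cost of a constant factor, we may assume that all gates are two-input NAND gates, that each output has its own gate, and that each gate or input feeds at most four wires. Put

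$$a_k=\lceil k^2\ell_k^{3/4}\rceil,\qquad b_k=\lfloor\ell_{k-1}/k^2\rfloor .$$

The circuit has at most $a_k^2$ gates and $2a_k^2$ wires. Also, $a_k/b_k=O(k^4\ell_k^{-1/4})$, so $a_k\le b_k$.

At level $k_0$ we use only $2r_{k_0}\le a_{k_0}^2$ output gates and no wires. Their values will be imposed directly.

**Pillars.** Choose disjoint sets $P_k\subset\mathbb Z$, for $k\ge k_0$, where $P_k$ has period $\ell_{k-1}$ and $b_k$ elements per period. They can be chosen successively, since each period divides the next and $\sum_{k\ge2}k^{-2}<1$. Choose $P_k'\subset P_k$ with period $\ell_k$ and $a_k$ elements per period.

Write sites as $(x,y,z)$. Give each gate of a $k$-block $B$ its own *pillar*. This is a vertical segment $B\cap(\{(x,y)\}\times\mathbb Z)$ with $x,y\in P'_k$. We make the same choices, here and below, in every $k$-block. All pillars, at all levels, are disjoint.

**Wires.** Let $B$ be a $k$-block with $k>k_0$. A wire of its circuit starts at a gate of $B$ or at an output gate of a child. It ends in one of the two input slots of a gate of $B$. Let $(x,y)$ and $(x',y')$ be the positions of the source and target pillars.

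We assign a pair $(s,z)$ to the wire. Here $s$ is one of the $\ell_k$ first coordinates of $B$. The height $z$ is one of the $b_k$ elements of $P_k$ among the lowest $\ell_{k-1}$ heights of the source pillar.

The wire occupies, across the whole of $B$, the *rows* $(\cdot,y,z)$ and $(\cdot,y',z)$ and the *column* $(s,\cdot,z)$. The two rows may coincide. Its *contacts* are

$$(x,y,z),\qquad(s,y,z),\qquad(s,y',z),\qquad(x',y',z).$$

There are five types of contact: source, first corner, second corner, target in slot 1, and target in slot 2.

The next lemma ensures that the contacts can be recognized from finitely many projections. This is what will make the local rules translation invariant. For $t=0,\dots,12$, define

$$\varphi_t(x,y,z)=(x-ty \bmod \ell_k,\ z).$$

**Lemma C.3.** *The pairs $(s,z)$ can be chosen so that:*

1. *no row or column is used by two wires;*
2. *for each type, a site $v\in B$ is a contact of that type if and only if, for every $t$, some contact of that type has the same image as $v$ under $\varphi_t$.*

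*Proof.* Treat the wires in order. For each one, choose uniformly among the pairs that preserve property 1.

Only $O(a_k)$ wires have an end pillar with a given second coordinate. Earlier rows therefore forbid $O(a_k)$ heights, and earlier columns forbid at most $2a_k^2$ pairs. The forbidden fraction of the $b_k\ell_k$ pairs is $O(a_k/b_k)$, which is at most $1/2$. Consequently, given the past, any set of pairs has at most twice its uniform probability.

Fix a type and a site $v$. Let $q_t(e)$ be the uniform probability that the wire $e$ has a contact of this type with the same image as $v$ under $\varphi_t$. We claim that

$$\sum_e q_t(e)=O(a_k/b_k).$$

For a corner, at most one pair $(s,z)$ works for each wire, so the sum is at most $2a_k^2/(b_k\ell_k)$.

For a source or a target, the pillars of $B$ and of its children use $O(a_k)$ values of $y$. Each value determines $x$ through the equation for $\varphi_t$, and at most $13$ of these pillars share a position $(x,y)$. So $O(a_k)$ wires are eligible. Each has the right height with probability at most $1/b_k$. This proves the claim.

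Two distinct sites of $B$ agree under at most one $\varphi_t$, because $t-t'$ is invertible modulo $13^k$ when $t\ne t'$. A failure of property 2 at $v$ therefore requires thirteen distinct wires, one for each $t$. Its probability is at most $\prod_t\big(2\sum_e q_t(e)\big)$.

Summing over sites and types, the probability of any failure is at most

$$5\ell_k^3\,\big(O(k^4\ell_k^{-1/4})\big)^{13}=O(k^{52}\ell_k^{-1/4}).$$

This is less than $1$ for $k\ge k_0$. ∎

Wires of different levels lie at different heights, because the sets $P_k$ are disjoint.

### C.3 Translation-invariant local rules

Fix $K\ge k_0$, and lay out the levels $k_0\le k\le K$ throughout $\mathbb Z^3$. We record this layout in the following *marker* fields.

- The three coordinates of the site modulo $\ell_{k_0}$.
- Flags for lying on a pillar and on an acceptance pillar. These are functions of $(x,y)$.
- Flags for lying on a used row and on a used column. These are functions of $(y,z)$ and of $(x,z)$ respectively.
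- Flags for the start of a new segment. For rows, the condition is that $z\in P_k$ and $\ell_k\mid x$ for some level $k$. For columns, it is $z\in P_k$ and $\ell_k\mid y$. For pillars, it is $x\in P'_k$ and $\ell_k\mid z$.
- For each contact type and each $t$, a flag equal to $1$ at $v=(x,y,z)$ when $z\in P_k$ for some level $k$ and a contact of that type, in the circuit of the $k$-block of $v$, has the same image as $v$ under $\varphi_t$.

Each marker is invariant under one fixed nonzero translation, which is either a coordinate vector or $(t,1,0)$. By Lemma C.3, the contacts of a given type are exactly the sites where all thirteen flags of that type equal $1$.

The hidden state $S_v$ has two parts. The first is the array of markers on $v+W_{12}$. The second is the *data*: a word of $N_{k_0}$ bits, two pillar bits, a row bit and a column bit. The *value* of a pillar is the NAND of its two bits. This alphabet is finite and does not depend on $K$.

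A configuration is *valid* if it satisfies the following rules.

1. The marker arrays of neighbours agree on their overlap. Within each array, each marker has its prescribed invariance.
2. Neighbours in the same $k_0$-block hold the same word, and this word satisfies $V_{k_0}=0$. The blocks are read from the coordinate markers.
3. Pillar, row and column bits vanish where the corresponding flag is off. Along a flagged pillar, row or column, they equal the bits at the preceding site, unless a new segment starts.
4. At the bottom of the $i$-th level-$k_0$ pillar of a $k_0$-block, both pillar bits equal the negation of the $i$-th bit of the export $U_{k_0}$ of the word. These sites are read from the coordinate markers.
5. At a source contact, the row bit equals the value of the pillar. At a corner, it equals the column bit. At a target in slot $i$, it equals the $i$-th pillar bit.
6. Acceptance pillars have value $1$.

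Each rule involves one site or two neighbouring sites. None depends on the position or on $K$. We define $X_v=f(S_v)$ to be the entry of the word indexed by the coordinate markers at $v$.

Suppose that the markers are those of the $K$-level layout. Rules 2–5 then force every data bit to take the value obtained by evaluating the circuits on $X$. Rules 2 and 6 say that all checks vanish. No rule couples the data of different $K$-blocks. Hence the map $S\mapsto X$ puts the valid data on each $K$-block in bijection with $\mathcal C_K$.

Let $\mathcal G$ be the set of laws on valid configurations with the following property: on every finite set, the conditional law given the outside is uniform on the valid fillings. The set of valid fillings depends only on the neighbouring sites. Every member of $\mathcal G$ is therefore a Markov random field.

Membership in $\mathcal G$ is expressed by linear equalities between probabilities of finite patterns. Patterns violating a rule have probability zero. Two other patterns on a common finite set have equal probability if they differ only at sites whose neighbours all lie in that set. Thus $\mathcal G$ is convex, weakly compact and invariant under translations.

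Let $\mu_K^0$ have the markers of the $K$-level layout, with independent uniform words of $\mathcal C_K$ in the $K$-blocks. Two valid configurations that agree outside a finite set have the same markers, because each marker is invariant under a nonzero translation. Given the markers, $\mu_K^0$ is uniform on the valid data of each block. Hence $\mu_K^0\in\mathcal G$.

Averaging $\mu_K^0$ over its $N_K$ translates gives a stationary law $\mu_K\in\mathcal G$. Let $\mu\in\mathcal G$ be a subsequential weak limit as $K\to\infty$. Under $\mu$, the field $X$ is a stationary binary hidden Markov field.

### C.4 Proof of Theorem 3.4

**The case $\sigma\ge\sigma_c$.** Fix $L$ and a $[0,1]$-valued estimator of $X_0$ from $Y_{W_L}$. Its risk under $\mu_K$ is the average, over the sites of a $K$-block, of the risks of its translates under $\mu_K^0$. The blocks are independent under $\mu_K^0$. By Lemma C.2, this average is at least

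$$e(\mathcal C_K,\sigma)\ge\mathsf m_{\rm iid}(\sigma)-\varepsilon .$$

The risk of a fixed estimator is linear in the law of finitely many bits, so the bound passes to $\mu$. Optimizing over the estimator and letting $L\to\infty$ gives $\mathsf m(\sigma)\ge\mathsf m_{\rm iid}(\sigma)-\varepsilon$.

**The case $\sigma<\sigma_c$.** Fix $k\ge k_0$. Consider the event that, for some shift $\theta\in\{0,\dots,\ell_k-1\}^3$, every block of the $k$-tiling shifted by $\theta$ carries a word of $\mathcal C_k$. This event is closed and has probability one under $\mu_K$ for all $K\ge k$. It therefore has probability one under $\mu$. Let $\theta$ be the first such shift in lexicographic order.

Let $\Theta$ consist of $\theta$ and the exports of the shifted blocks contained in $\Lambda$. Counting its possible values gives

$$I(X_\Lambda;\Theta)\le\log N_k+2r_k\,n^3/N_k .$$

Given $\Theta$, the word on each of these blocks lies in a known coset of $\mathcal C_k'$. Estimate it by the posterior mean for the uniform prior on that coset. By the symmetry argument of C.1 and Lemma C.2, the error per voxel at noise level $\sigma_c$ is at most $\varepsilon$, whatever the true word is. At most $6\ell_kn^2$ voxels lie outside these blocks.

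Lemma A.2 now gives

$$\operatorname{mse}_n(\sigma)\le\varepsilon+\frac{6\ell_k}{n}+\frac{2}{\sigma^{-2}-\sigma_c^{-2}}\Big(\frac{\log N_k}{n^3}+\frac{2r_k}{N_k}\Big).$$

Let $n\to\infty$ and then $k\to\infty$. Since $r_k/N_k\to0$, we obtain $\mathsf m(\sigma)\le\varepsilon$. ∎

### C.5 Proof of Corollary 3.5

Part (a) follows from (1), Lemma A.1 and Theorem 3.4.

For (b), continuity gives $\mathsf m_L(\sigma)\to\mathsf m_L(\sigma_c)\ge\mathsf m(\sigma_c)\ge\Gamma+\varepsilon$ as $\sigma\uparrow\sigma_c$, while $\mathsf m(\sigma)\le\varepsilon$. This proves the first bound. The second follows from the first, from (1) and from $\operatorname{mse}^T_n\ge\mathsf m_T$.

For (c), we have $\mathsf m_L^{\rm or}(\sigma)\le\mathsf m(\sigma)\le\varepsilon$ for $\sigma<\sigma_c$. By continuity, $\mathsf m_L^{\rm or}(\sigma_c)\le\varepsilon$ as well. ∎

## D. Discussion on Assumptions

- **Hidden Markov fields satisfy Assumption 3.1.** A square $Q$ of side $\ell$ has $4\ell$ outer neighbours, whose states take at most $q^{4\ell}$ joint values. Let $\nu_Q$ be the unweighted average of the conditional laws of $X_Q$ given the values that have positive probability. Each of these laws is at most $q^{4\ell}\nu_Q$. The law of $X_Q$ given $X_{\Lambda\setminus Q}$ is a mixture of them.

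- **Bounded patch potentials satisfy Assumption 3.1.** Suppose that $p$ has density proportional to $\exp(-\sum_P\psi_P(x_P))$ with respect to a product measure. Here $P$ runs over $b\times b$ patches, and each $\psi_P$ has oscillation at most $\beta$. Define $\nu_Q$ by keeping only the patches inside $Q$. At most $4b^2\ell$ patches meet both $Q$ and its complement, so $J=4\beta b^2$ works.

- **Proximity to a clean image is needed in Theorem 3.2.** The uniform law on the all-black and all-white images satisfies Assumption 3.1. For fixed $t>0$ and $n\to\infty$, every coordinate of $\bar D_\sigma$ tends to $1$ at the constant image $\frac12+t$, and to $0$ at the constant image $\frac12-t$. So the area law alone gives no size-independent modulus of continuity at arbitrary inputs.
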